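\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
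\newcommand{\vt}{\vartheta}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{remark}{Remark}

\begin{document}

\title[Gradient descent dynamics: optimal rate and non-smooth activations]{Gradient descent dynamics for finite-width neural networks: the optimal rate and non-smooth activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{gradient descent, neural networks, ReLU, state evolution, universality}

\begin{abstract}
Han and Imaizumi showed that gradient descent on a finite-width multi-layer network follows a state evolution when the sample size is proportional to the dimension $n$. Their error bound is $n^{-1/c}$, where $c$ depends on the iteration, the width and the depth. They assume four derivatives of the activations, and conjecture that Lipschitz continuity is the minimal regularity.

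We first improve the error to $n^{-1/2}$ times a power of $\log n$, and the exponent $1/2$ is optimal. This holds for the same sub-gaussian features, under weaker smoothness, for multi-index models, and without any non-degeneracy of the state evolution. The bound is polynomial in the width.

We then treat activations with a discontinuous derivative, at a polynomial rate and for a full-rank first-layer initialization. The state evolution holds for two-layer networks whose activation has a derivative of bounded variation, such as ReLU. For piecewise linear networks of any depth, it holds at generic learning rates, and at all learning rates if it is driven by the realized deeper-layer weights. Two examples show that the conjecture is false without restrictions of this kind.

The proofs rest on dimension-free concentration for all Lipschitz functions of a first order method, and on a small-ball estimate that holds for arbitrary measurable update maps.
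\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Overview}
A network of depth $L\ge2$ and width $q$ is a function
\[
f_{\bm W}(x)=W_L^\top\sigma_{L-1}\big(W_{L-1}^\top\cdots\sigma_1(W_1^\top x)\big),\qquad x\in\R^n,
\]
with $W_1\in\R^{n\times q}$, $W_2,\dots,W_{L-1}\in\R^{q\times q}$ and $W_L\in\R^q$. It is fitted to observations
\[
Y_k=\varphi_*(\mu_*^\top X_k)+\xi_k,\qquad k\in[m],\quad \mu_*\in\R^{n\times q_*},
\]
by gradient descent on the squared loss:
\begin{equation}\label{eq:gd}
W_\alpha^{(s+1)}=W_\alpha^{(s)}-\eta_\alpha^{(s)}\nabla_{W_\alpha}\mathsf L(\bm W^{(s)}),\qquad
\mathsf L(\bm W)=\frac1{2m}\sum_{k\in[m]}\big(Y_k-f_{\bm W}(X_k)\big)^2 .
\end{equation}

Han and Imaizumi \cite[Theorem 3.2]{HI25} described the first $t$ iterates when $m\asymp n$, $q_*=1$, and the features have independent sub-gaussian entries. Empirical averages over the rows of $n^{1/2}W_1^{(s)}$ and $XW_1^{(s)}$ are close to Gaussian integrals given by a \emph{state evolution}, and the deeper layers are close to deterministic matrices. Their error is of order $n^{-1/c}$, with an unspecified $c$ that depends on $t,q,L$. The activations must be $C^4$, which rules out ReLU. In the remark following that theorem, they conjecture that Lipschitz continuity is the minimal regularity required.

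\medskip
\noindent\textbf{Question.} \emph{How accurate is the state evolution, and for which activations is it valid?}
\medskip

The available tools concern general first order methods (GFOMs) \cite{CMW20}.
\begin{enumerate}
\item[(T1)] For Gaussian matrices, the scale $n^{-1/2}$ is known from work of Rush and Venkataramanan \cite{RV18} on approximate message passing (AMP), and of Reeves \cite{Ree25} on non-separable GFOMs. The constants depend on the smallest eigenvalue of the state evolution covariance.
\item[(T2)] For sub-gaussian matrices, Han \cite{Han25} proved entrywise and averaged bounds of order $n^{-1/C^t}$. These are the input to \cite{HI25}.
\item[(T3)] Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ26} made the dynamical cavity method rigorous for sub-gaussian matrices. Their expansion has remainders of order $n^{-1/2}$ for smooth maps and smooth test functions, and their main theorem is asymptotic.
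\end{enumerate}
These results leave two gaps.
\begin{enumerate}
\item[(L1)] (\emph{Rate}). They do not give the scale $n^{-1/2}$ for non-Gaussian features and Lipschitz test functions.
\item[(L2)] (\emph{Regularity}). They assume Lipschitz update maps. The update \eqref{eq:gd} contains $\sigma_\alpha'$, so for ReLU it is not even continuous.
\end{enumerate}

\subsection{Main results}
We address both gaps.
\begin{itemize}
\item (\emph{Optimal rate}). For $C^3$ activations, Theorem \ref{thm:sharp} bounds every error in \cite[Theorem 3.2]{HI25}, and the error in the predicted generalization error, by
\[
(q\log n)^{c}\cdot n^{-1/2}.
\]
Here $c$ does not depend on $q$, so the width may grow like a small power of $n$.
\item (\emph{Non-smooth activations}). Theorem \ref{thm:rough} proves the state evolution at a polynomial rate for two-layer networks with $\sigma_1'$ of bounded variation, and for piecewise linear networks of any depth. In the second case, concentration of the deeper layers needs a margin condition. An arbitrarily small random perturbation of the learning rates supplies it (Proposition \ref{prop:margin}).
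\item (\emph{Limits of the conjecture}). Proposition \ref{prop:counter} gives a Lipschitz activation for which the state evolution is wrong after one step. It also gives a three-layer ReLU network whose middle layer has a random limit.
\end{itemize}
The number of iterations is fixed throughout. For non-smooth activations we do not determine the optimal exponent of $n$.

\subsection{Proof techniques}
As in \cite{HI25}, we freeze the deeper layers to obtain an auxiliary GFOM. We analyze it by deleting one row or column of the data matrix. This is the cavity, or leave-one-out, method; see \cite{BHX25,Han25,FKLLS25,DGPZ26} for rigorous versions. Two ingredients make it lossless. First, every Lipschitz function of the trajectory concentrates at the Gaussian scale, although the entries need not satisfy a Poincar\'e inequality (Proposition \ref{prop:conc}). Second, we compare square roots of Gram matrices directly, so that no covariance is ever inverted.

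For non-smooth activations we view the state evolution as gradient descent in which the data matrix is replaced by a bounded operator between Gaussian spaces. This representation is not new; see \cite{YL23,CCM26,AD26}. We deduce from it that the first layer cannot lose rank, and that its pre-activations cannot concentrate near a hyperplane, whatever the update maps are (Proposition \ref{prop:smallball}). This allows us to mollify the updates at a polynomially small scale.

\subsection{Further related literature}
Mean-field limits of gradient flows with random data are proved in \cite{CCM21}. Universality of AMP is studied in \cite{CL21}, under a fourth-moment tail condition in \cite{DK26}, and quantitatively for quadratic sensing in \cite{NLS26}. For Gaussian matrices, tensor programs \cite{Yan19} give asymptotic results for non-smooth maps under a rank convergence hypothesis. AMP with discontinuous denoisers is the subject of \cite{RTA26}. We refer to \cite{HI25} for a comparison with infinite-width theories.

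\subsection{Organization}
Section \ref{sec:prelim} rewrites gradient descent, and Section \ref{sec:main} states the results. Section \ref{sec:tools} collects tools. Section \ref{sec:gfom} proves the sharp GFOM theory, and Section \ref{sec:rough} proves the small-ball and stability estimates. Section \ref{sec:proofs} completes the proofs. Notation is listed in Appendix \ref{sec:notation}.

\section{Preliminaries: Gradient mappings and the driven recursion}\label{sec:prelim}

\subsection{Gradient mappings}
For deeper-layer weights $\vt=(W_2,\dots,W_L)$ and $u\in\R^q$, put
\[
H_1=u,\qquad H_\alpha=W_\alpha^\top\sigma_{\alpha-1}(H_{\alpha-1}),\qquad \fh_\vt(u)=H_L .
\]
Thus $f_{\bm W}(x)=\fh_\vt(W_1^\top x)$. The \emph{gates} are $\Gamma(u,\vt)=(\Gamma_\alpha)_{\alpha<L}$, where $\Gamma_\alpha=\sigma_\alpha'(H_\alpha)$. With $P_L=1$ and $P_\alpha=\Gamma_\alpha\odot(W_{\alpha+1}P_{\alpha+1})$, back-propagation computes
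\begin{equation}\label{eq:ST}
\fS(u,y,\vt)=(H_L-y)P_1,\qquad
\fT(u,y,\vt)=\big((H_L-y)\,\sigma_{\alpha-1}(H_{\alpha-1})P_\alpha^\top\big)_{2\le\alpha\le L}.
\end{equation}
These are the gradients of $(\fh_\vt(u)-y)^2/2$ in $u$ and $\vt$. For non-smooth activations we fix a version of $\sigma'_\alpha$ and take \eqref{eq:ST} as the definition of the gradients in \eqref{eq:gd}.

\subsection{The empirical and Gaussian settings}
Let $\phi=m/n$. We run one recursion in two settings. Each consists of a row space with a measure $\lambda$ of mass $\phi$, a column space of mass $1$, and an operator between the two $L^2$ spaces. Operators act coordinatewise on vector-valued functions.

In the \emph{empirical setting}, the spaces are $[m]$ and $[n]$, every point has mass $1/n$, and the operator is $A=X/\sqrt n$. Matrices are regarded as functions of their row index, and $A^*=A^\top$.

In the \emph{Gaussian setting}, each of these two spaces is multiplied by $(\R^{\N},\mathcal N(0,1)^{\otimes\N})$. Call the resulting $L^2$ spaces $\mathcal H_r$ and $\mathcal H_c$. We write $\pi_m,\pi_n$ for the discrete coordinates, and $\sE$ for expectation under the normalized measures. Let $\cI:\mathcal H_c\to\mathcal H_r$ send the $j$-th vector of a fixed orthonormal basis to the $j$-th Gaussian coordinate. Define $\cJ:\mathcal H_r\to\mathcal H_c$ in the same way. The variables $\cI v$ are centered, jointly Gaussian and independent of $\pi_m$, with $\sE(\cI v)(\cI v')=\ip v{v'}$; the analogous statement holds for $\cJ$. In particular $\cJ^*\cJ=I$ and $\|\cI\|_\op=\sqrt\phi$. The operator is
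\[
\cA=\cI+\cJ^*,\qquad \|\cA\|_\op\le1+\sqrt\phi .
\]

\begin{definition}\label{def:driven}
Let $w_*=\sqrt n\,\mu_*$, $w_0=\sqrt n\,W_1^{(0)}$, $u_*=Aw_*$ and $y=\varphi_*(u_*)+\xi$. The recursion \emph{driven by a path} $\vt=(\vt_0,\vt_1,\dots)$ of deeper-layer weights is
\begin{equation}\label{eq:driven}
\begin{gathered}
u_s=Aw_s,\qquad g_s=-\phi^{-1}\eta_1^{(s)}\fS(u_s,y,\vt_s),\qquad w_{s+1}=w_s+A^*g_s,\\
T_s(\vt)=\phi^{-1}\int\fT(u_s,y,\vt_s)\,d\lambda .
\end{gathered}
\end{equation}
In the Gaussian setting, $A$ is replaced by $\cA$, and $w_*,w_0,\xi$ are functions of the discrete coordinates. We then use the letters $\su,\sg,\sw,\sy,\sT$.
\end{definition}

Let $\theta_s=(W_2^{(s)},\dots,W_L^{(s)})$. Gradient descent is the empirical recursion driven by its own path $\theta$:
\[
w_s=\sqrt n\,W_1^{(s)},\qquad u_s=XW_1^{(s)},\qquad \theta_{s+1}=\theta_s-\eta^{(s)}T_s(\theta).
\]
Here $\eta^{(s)}$ multiplies layer $\alpha$ by $\eta^{(s)}_\alpha$.

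\section{Main theory: Accuracy and range of the state evolution}\label{sec:main}

\subsection{Assumptions and further notation}
We treat $\mu_*,\xi,\bm W^{(0)}$ as deterministic. If they are random and independent of $X$, all statements hold conditionally on them.

\begin{assumption}\label{ass}
We have $n\ge3$, and the following hold for some $K,\Lambda\ge2$ and $r_0\ge1$.
\begin{enumerate}
\item[(A1)] $1/K\le\phi\le K$.
\item[(A2)] The entries of $X$ are independent, with mean $0$, variance $1$ and $\psi_2$-norm at most $K$.
\item[(A3)] $0\le\eta_\alpha^{(s)}\le\Lambda$.
\item[(A4)] Each $\sigma_\alpha$ is $\Lambda$-Lipschitz, and $|\sigma_\alpha(0)|\le\Lambda$. The function $\sigma_\alpha'$ is Borel, is bounded by $\Lambda$, and equals the derivative almost everywhere.
\item[(A5)] $\varphi_*$ is locally Lipschitz, and $|\varphi_*(x)|\vee|\nabla\varphi_*(x)|\le\Lambda(1+|x|)^{r_0}$ almost everywhere.
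\end{enumerate}
\end{assumption}

We consider three classes of networks.
\begin{enumerate}
\item[(C1)] Each $\sigma_\alpha$ is $C^3$ with $|\sigma_\alpha''|\vee|\sigma_\alpha'''|\le\Lambda$, and $\varphi_*$ is $C^2$ with $|\nabla^2\varphi_*(x)|\le\Lambda(1+|x|)^{r_0}$.
\item[(C2)] The functions $\sigma_2',\dots,\sigma_{L-1}'$ are $(1/r_0)$-H\"older with constant $\Lambda$. The function $\sigma_1'$ is the sum of such a function and one of total variation at most $\Lambda$.
\item[(C3)] Each $\sigma_\alpha$ is piecewise affine with at most $r_0$ breakpoints, all in $[-\Lambda,\Lambda]$. Away from the breakpoints, $\sigma_\alpha'$ is the slope.
\end{enumerate}
For $L=2$, class (C2) contains ReLU, SELU, hard-swish and every convex Lipschitz activation. Class (C3) contains ReLU, leaky ReLU and hard-tanh networks of any depth.

Our bounds are expressed through $M=(q+q_*)K\Lambda\varkappa_*\log n$, where, as in \cite{HI25},
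\[
\varkappa_*=1+\|\sqrt n\mu_*\|_\infty+\|\xi\|_\infty+\|\sqrt nW_1^{(0)}\|_\infty+\max_{\alpha\ge2}\|W_\alpha^{(0)}\|_\op .
\]

\subsection{State evolution}
Since $\sT_s(\vt)$ depends only on $\vt_0,\dots,\vt_s$, the following definition is not circular.

\begin{definition}\label{def:se}
Let $V_0=\theta_0$ and $V_{s+1}=V_s-\eta^{(s)}\sT_s(V)$. The \emph{state evolution} is the Gaussian recursion driven by $V$.
\end{definition}

\begin{remark}\label{rmk:se}
This is a finite-dimensional recursion. Put $\fU_*=\cI\sw_*$, $\fU_s=\cI\sw_s$ and $\fV_s=\cJ\sg_s$. By Lemma \ref{lem:triangular}, there are matrices $\tau_{s,r}$ such that
\[
\sw_{s+1}=\sw_s+\fV_s+\tau_{s,*}\sw_*+\sum_{r\le s}\tau_{s,r}\sw_r .
\]
They are $\phi$ times the least squares coefficients of $\sg_s$ on $(\fU_*,\fU_0,\dots,\fU_s)$, as in \cite[Definition 1]{Ree25}. Solving this linear recursion and applying $\cA$ gives
\[
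\sw_s=D_s+\sum_{r<s}\rho_{s,r}\fV_r,\qquad \su_s=\fU_s+\sum_{r<s}\rho_{s,r}\sg_r,
\]
for matrices $\rho_{s,r}$ and a function $D_s$ of $\pi_n$ alone. Under (C1) we take $\tau_{s,r}=\phi\,\sE[\partial\sg_s/\partial\fU_r]$, which Gaussian integration by parts allows. We then recover \cite[Definition 3.1]{HI25}, without its padding by zero columns. Our $\su_s,\sg_s,\sw_s,\fU_s$ are called $\Theta^{(s+1)},-\Upsilon^{(s+1)},\Delta^{(s)},\fU^{(s+1)}$ there.
\end{remark}

Fix $t$. Fix real functions $\psi_k$, $k\in[m]$, and $\chi_\ell$, $\ell\in[n]$, that are $\Lambda$-pseudo-Lipschitz of order $2$. With $X_{\rm new}$ an independent copy of $X_1$, the generalization error is
\[
\mathscr E^{(t)}_{\rm test}=\frac1m\sum_k\E\big[(\varphi_*(\mu_*^\top X_{\rm new})+\xi_k-f_{\bm W^{(t)}}(X_{\rm new}))^2\,\big|\,X\big].
\]
We compare gradient descent with the Gaussian recursion driven by $\vt$ through
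\begin{align*}
\Err_t(\vt)={}&\Big|\frac1m\sum_k\psi_k\big(u_{*,k},Y_k,(u_{s,k},g_{s,k})_{s\le t}\big)-\sE\,\psi_{\pi_m}\big(\su_*,\sy,(\su_s,\sg_s)_{s\le t}\big)\Big|\\
&+\Big|\frac1n\sum_\ell\chi_\ell\big((w_{s,\ell})_{s\le t}\big)-\sE\,\chi_{\pi_n}\big((\sw_s)_{s\le t}\big)\Big|
+\Big|\mathscr E^{(t)}_{\rm test}-\sE\big(\sy-\fh_{\vt_t}(\cI\sw_t)\big)^2\Big| .
\end{align*}
In this display $u,g,w$ always refer to gradient descent itself.

\subsection{The optimal rate}

\begin{theorem}\label{thm:sharp}
Suppose Assumption \ref{ass} and (C1) hold. There is $c=c(t,L,r_0)$ such that for all $p\ge2$,
\[
\Big\|\Err_t(V)+\max_{s\le t}|\theta_s-V_s|\Big\|_{L^p}\le(pM)^c\,n^{-1/2}.
\]
\end{theorem}

The proof is in Section \ref{sec:pf_sharp}.

\begin{remark}
\leavevmode
\begin{enumerate}
\item Theorem \ref{thm:sharp} implies \cite[Theorem 3.2]{HI25}. That statement also involves the debiased rows $u_{s,k}-\sum_{r<s}\rho_{s,r}g_{r,k}$. These are linear in the arguments of $\psi_k$, with $|\rho_{s,r}|\le M^c$ by Lemma \ref{lem:gfom_se}, and their counterpart is $\fU_s$.
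\item The exponent $1/2$ cannot be improved. If $\psi_k$ is the first coordinate of $u_{0,k}$, the first term of $\Err_t(V)$ has $L^2$ norm exactly $|W_1^{(0)}e_1|\,m^{-1/2}$.
\end{enumerate}
\end{remark}

\subsection{Non-smooth activations}\label{sec:nonsmooth}
Under (C3) the gates switch on finitely many hyperplanes. Choose a neuron $(\alpha,j)$ with $\alpha<L$ and a breakpoint $x_0$ of $\sigma_\alpha$. For every neuron in the layers before $\alpha$, choose one affine piece of its activation. Substituting these pieces turns $H_{\alpha,j}-x_0$ into a form $\ip{p(\vt)}{(u,1)}$, where $p$ is an $\R^{q+1}$-valued polynomial of degree at most $L$.

Let $p_1,\dots,p_N$ be those polynomials that are not identically zero. Their number is bounded in terms of $q,L,r_0$. By induction on the layers, the signs of the $N$ forms, taken in $\{-,0,+\}$, determine $\Gamma(u,\vt)$. Define the \emph{margin}
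\[
\gamma_t=1\wedge\min_{s\le t}\min_{i\le N}|p_i(V_s)| .
\]
For a three-layer ReLU network, this is the smallest absolute entry of the middle layer of $V_0,\dots,V_t$, capped at $1$. Under (C2) we set $N=0$ and $\gamma_t=1$.

\begin{theorem}\label{thm:rough}
Suppose Assumption \ref{ass} holds, together with (C2) or (C3). Suppose also that $|W_1^{(0)}a|\ge|a|/K$ for all $a\in\R^q$. For every $p\ge2$ there is $c=c(t,L,r_0,q,q_*,p)$ such that the following hold.
\begin{enumerate}
\item For the Gaussian recursion driven by the realized path $\theta$,
\[
\Big\|\Err_t(\theta)+\max_{s<t}\big|\theta_{s+1}-\theta_s+\eta^{(s)}\sT_s(\theta)\big|\Big\|_{L^p}\le M^cn^{-1/c}.
\]
\item If $\gamma_t>0$, and in particular under (C2), then
\[
\Big\|\Err_t(V)+\max_{s\le t}|\theta_s-V_s|\Big\|_{L^p}\le(M/\gamma_t)^c\,n^{-1/c}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:pf_rough}. In (1), the path is held fixed when the Gaussian expectations are computed. The condition on $W_1^{(0)}$ holds for orthogonal initializations, and with high probability for Gaussian ones. Nothing is assumed about the covariances at later times. The debiased rows can again be included, at the price of a factor $(1+\max_{r<s\le t}|\rho_{s,r}|)^2$.

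We have $\gamma_0>0$ for Lebesgue-almost every $\theta_0$. The next result shows that the margin then persists for generic learning rates.

\begin{proposition}\label{prop:margin}
Suppose Assumption \ref{ass} and (C3) hold, and $\gamma_0>0$. Let $\iota,\delta\in(0,1)$. Let $\eta_\alpha^{(s)}=\upsilon_s\bar\eta_\alpha^{(s)}$, where $\bar\eta_\alpha^{(s)}\in[0,\Lambda]$ is any schedule and the $\upsilon_s$ are independent and uniform on $[1-\iota,1]$. Then
\[
\Prob\big(\gamma_t\ge(\iota\delta/4)^{Lt}\gamma_0\big)\ge1-Nt\delta .
\]
\end{proposition}

Theorem \ref{thm:rough}(2) therefore keeps a polynomial rate even when $\iota$ and $\delta$ are small negative powers of $n$.

\subsection{Two counterexamples}
Lipschitz continuity alone does not suffice, and the margin cannot be dropped from Theorem \ref{thm:rough}(2).

\begin{proposition}\label{prop:counter}
Let $m=n$, $q=1$ and $W_1^{(0)}=n^{-1/2}\bm 1$. Each of the following occurs under Assumption \ref{ass}, with $K,\Lambda,\varkappa_*$ and the activations independent of $n$.
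\begin{enumerate}
\item $L=2$, the features are Rademacher, and $w_1=w_0$ always. Yet $\|\sw_1-\sw_0\|_2$ is bounded away from $0$.
\item $L=3$, the activations are ReLU, and the features are Gaussian. Yet $W_2^{(2)}$ converges in law to the uniform distribution on two distinct points.
\end{enumerate}
\end{proposition}

Both propositions are proved in Section \ref{sec:pf_rest}.

\section{Proof preliminaries}\label{sec:tools}

\subsection{Conventions}
The exponent $c\ge1$ may increase from line to line. It depends only on $t,L,r_0$ unless stated otherwise. For deterministic $\zeta>0$, we write $Z\prec\zeta$, or $Z=O_\prec(\zeta)$, if
\[
\|Z\|_{L^p}\le(pM)^c\zeta\qquad\text{for all }p\ge2 .
\]
Such bounds can be added and multiplied, and they imply $\Prob(|Z|>e(pM)^c\zeta)\le e^{-p}$. They survive a maximum over at most $\exp(M^c)$ variables, as one sees by using the moment of order $p+M^c$.

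A map $\psi$ between Euclidean spaces of dimension at most $M^c$ is \emph{tame} if
\[
|\psi(0)|\le M^c,\qquad|\psi(x)-\psi(x')|\le M^c(1+|x|+|x'|)^c|x-x'| .
\]
Sums, products and compositions of tame maps are tame. If $\psi$ is tame and $Z,Z'\prec1$, then Cauchy--Schwarz gives
\begin{equation}\label{eq:push}
\cW_p(\psi(Z),\psi(Z'))\le M^c\,\cW_{2p}(Z,Z'),\qquad 1\le p\le4 .
\end{equation}

\subsection{Probabilistic tools}
We use the following published results, in which $C$ is a universal constant.

\begin{enumerate}
\item[(P1)] \cite[Proposition 2.6.1, Theorems 4.4.5 and 6.2.1]{Ver18}. Let the vector $x$ and the $m\times n$ matrix $X$ have independent centered entries of $\psi_2$-norm at most $K$. For deterministic $v,B$ and $p\ge2$,
\[
\|\ip vx\|_{L^p}\le CK\sqrt p\,|v|,\qquad\|x^\top Bx-\E x^\top Bx\|_{L^p}\le CK^2p\,|B|,
\]
and $\|X\|_\op$ has $L^p$ norm at most $CK(\sqrt m+\sqrt n+\sqrt p)$.

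\item[(P2)] \cite[Theorem 2]{BBLM05}. Let $Z$ be a function of independent variables, and let $Z_i'$ be obtained by resampling the $i$-th one. For $p\ge2$,
\[
\|Z-\E Z\|_{L^p}\le C\sqrt p\,\Big\|\Big(\sum_i(Z-Z_i')^2\Big)^{1/2}\Big\|_{L^p}.
\]

\item[(P3)] \cite{LL86}. Every bounded $1$-Lipschitz function on a Hilbert space is within uniform distance $1$ of a $1$-Lipschitz function with a $1$-Lipschitz gradient.

\item[(P4)] \cite[Theorem 1.1]{Zai87}, combined with Strassen's theorem. Let $S$ be a sum of independent centered vectors $\zeta_i\in\R^d$. Suppose that for all $v,v'\in\R^d$ and integers $j\ge3$,
\[
|\E\ip{\zeta_i}v^2\ip{\zeta_i}{v'}^{j-2}|\le\tfrac12j!\,\beta^{j-2}|v'|^{j-2}\,\E\ip{\zeta_i}v^2 .
\]
Then for each $r>0$, $S$ can be coupled with a centered Gaussian $Z$ of the same covariance so that $\Prob(|S-Z|>r)\le Cd^{5/2}\exp(-r/(Cd^{5/2}\beta))$.
\end{enumerate}

\begin{lemma}\label{lem:clt}
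Let $x$ have at most $Kn$ independent entries as in (A2). Let $v$ be a deterministic matrix with rows $v_\ell\in\R^d$, where $d\le M^c$. Then
\[
\cW_8\big(v^\top x,\mathcal N(0,v^\top v)\big)\le M^c\max_\ell|v_\ell| .
\]
\end{lemma}
\begin{proof}
By scaling, assume $\max_\ell|v_\ell|=1$. Since $\E|x_\ell|^j\le(CK\sqrt j)^j$, the vectors $x_\ell v_\ell$ satisfy (P4) with $\beta=CK^3$. Take $r=M^c$ so that the exceptional event has probability at most $n^{-8}$. Both $S$ and $Z$ have $L^{16}$ norm at most $M^c\sqrt n$. By Cauchy--Schwarz, the exceptional event contributes at most $M^c$ to $\|S-Z\|_{L^8}$.
\end{proof}

The next lemma compares two distances between ellipsoids. Results of this kind go back to \cite{GH83}.

\begin{lemma}\label{lem:ellipsoid}
Let $B_1,B_2$ be positive semidefinite $d\times d$ matrices with $\big||B_1v|-|B_2v|\big|\le\eps|v|$ for all $v$. Then $|B_1-B_2|\le4d\eps$.
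\end{lemma}
\begin{proof}
Let $x_i$ be a unit eigenvector of $B_i$ with eigenvalue $\beta_i$, and put $\beta=\beta_1+\beta_2$. For $v=x_1\pm x_2$, both $|B_1v|$ and $|B_2v|$ are at most $\beta+\eps$. Hence $|v^\top(B_1^2-B_2^2)v|\le4\eps(\beta+\eps)$. By polarization,
\[
\beta\,|x_1^\top(B_1-B_2)x_2|=|x_1^\top(B_1^2-B_2^2)x_2|\le2\eps(\beta+\eps).
\]
So $|x_1^\top(B_1-B_2)x_2|\le4\eps$ if $\beta>\eps$. If $\beta\le\eps$, the same quantity is at most $|\beta_1-\beta_2|\le\eps$. Now sum the squares over the two eigenbases.
\end{proof}

\subsection{A priori estimates}
Let $B\ge M+|\vt|+|\bar\vt|$, and let a bar denote evaluation at $(\bar u,\bar y,\bar\vt)$. By (A4) and induction on $\alpha$,
\[
|H_\alpha|\le B^c(1+|u|),\qquad|H_\alpha-\bar H_\alpha|\le B^c\big(|u-\bar u|+(1+|u|)|\vt-\bar\vt|\big).
\]
Each $P_\alpha$ is a polynomial in $(\vt,\Gamma)$, and $|\Gamma|\le M^c$. Therefore \eqref{eq:ST} gives
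\begin{gather}
|\fS|\le B^c(1+|u|+|y|),\qquad|\fT|\le B^c(1+|u|+|y|)^2,\label{eq:growth}\\
|\fS-\bar\fS|\le B^c\mathfrak e,\qquad|\fT-\bar\fT|\le B^c(1+|u|+|\bar u|+|y|)\,\mathfrak e,\label{eq:pointwise}
\end{gather}
where
\[
\mathfrak e=|u-\bar u|+|y-\bar y|+(1+|u|+|y|)\big(|\vt-\bar\vt|+|\Gamma-\bar\Gamma|\big).
\]
In either setting, \eqref{eq:growth} and induction on $s\le t$ yield
\begin{equation}\label{eq:apriori}
\|w_s\|_2+\|u_s\|_2+\|g_s\|_2+|T_s(\vt)|\le\Big(M+\|A\|_\op+\|u_*\|_{4r_0}+\max_{r\le s}|\vt_r|\Big)^c .
\end{equation}
By (P1) and another induction, $|V_s|\le M^c$ and $|\theta_s|\prec1$. The constants $\psi_k(0)$ and $\chi_\ell(0)$ cancel in $\Err_t$, so we assume they vanish. It follows that every quantity estimated in Theorem \ref{thm:rough} is $O_\prec(1)$.

For the generalization error, put $Z(w)=n^{-1/2}(w_*,w)^\top X_{\rm new}$ and $\mathsf Z(\sw)=\cI(\sw_*,\sw)$. Suppose $B\ge M$ bounds $|\theta_t|$, $|\vt_t|$, $\|w_t\|_2$ and $\|\sw_t\|_2$. By (A5), (P1) and Cauchy--Schwarz, the last term of $\Err_t(\vt)$ is at most
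\begin{equation}\label{eq:test}
B^c\big(\cW_2(Z(w_t),\mathsf Z(\sw_t))+|\theta_t-\vt_t|\big),
\end{equation}
where laws are conditional on $X$. Both $w\mapsto Z(w)$ and $\sw\mapsto\mathsf Z(\sw)$ are $1$-Lipschitz from $\|\cdot\|_2$ to $\cW_2$.

\section{Sharp controls for GFOM iterates}\label{sec:gfom}

\subsection{Statement}
In this section all times are stacked in $\R^d$, where $d\le M^c$, and subscripts denote rows. The coordinates are divided into $b$ ordered blocks. A map $\R^d\to\R^d$ is \emph{causal} if its $j$-th block depends only on the blocks before $j$. A causal matrix is thus strictly block lower triangular.

Let $f_k$, $k\in[m]$, and $h_\ell$, $\ell\in[n]$, be causal $C^1$ maps that are tame and have tame Jacobians. Consider the GFOM
\begin{equation}\label{eq:gfom}
u=Aw,\qquad g_k=f_k(u_k),\qquad z=A^\top g,\qquad w_\ell=h_\ell(z_\ell).
\end{equation}
It has a unique solution $\cZ=(u,g,z,w)$, computed block by block. The same equations with $\cA$ define $(\su,\sg,\sz,\sw)$. We write $\su_k$ for $\su$ on $\{\pi_m=k\}$, and similarly for the other variables.

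Exponents in this section depend only on $b$ and on the exponents in these hypotheses. The number $M$ may be replaced by any larger one. The system is symmetric under exchanging $(A,u,g,f)$ with $(A^\top,z,w,h)$, and our arguments use only that both dimensions lie in $[n/K,Kn]$. So we prove each statement for one side.

\begin{theorem}\label{thm:gfom}
Under (A1) and (A2), the following hold.
\begin{enumerate}
\item[(a)] $\max_k|u_k|+\max_\ell|z_\ell|\prec1$.
\item[(b)] $\max_k\cW_4(u_k,\su_k)+\max_\ell\cW_4(z_\ell,\sz_\ell)\le M^cn^{-1/2}$.
\item[(c)] If the $\psi_k$ are tame, then $n^{-1}\sum_k\big(\psi_k(u_k)-\sE\psi_k(\su_k)\big)\prec n^{-1/2}$. The same holds for $z$.
\item[(d)] With the first law taken conditionally on $X$, $\cW_8(n^{-1/2}w^\top X_{\rm new},\cI\sw)\prec n^{-1/2}$.
\end{enumerate}
\end{theorem}

For causal matrices $F,\rho$, let $\Phi(F,\rho)=(I-F\rho)^{-1}F=\sum_{j<b}(F\rho)^jF$. This polynomial involves only the leading $(b-1)\times(b-1)$ blocks of $\rho$, because the last block columns of $F$ and $\rho$ vanish.

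\begin{lemma}\label{lem:gfom_se}
Let $\fU=\cI\sw$ and $\fV=\cJ\sg$. There are causal matrices $\rho,\tau$ such that $\su=\fU+\rho\sg$, $\sz=\fV+\tau\sw$, and
\[
\tau=\frac1n\sum_k\sE\,\Phi(f_k'(\su_k),\rho),\qquad\rho=\frac1n\sum_\ell\sE\,\Phi(h_\ell'(\sz_\ell),\tau).
\]
These matrices, and the covariances of $\fU$ and $\fV$, have norm at most $M^c$. Moreover $\su_k=\Theta_k(\fU)$, where $\Theta_k$, the inverse of $x\mapsto x-\rho f_k(x)$, is tame and $C^1$.
\end{lemma}
\begin{proof}
Suppose this holds for the first $b-1$ blocks. Then $\sg_k=f_k(\su_k)$ is a tame $C^1$ function of those blocks of $\fU$, with Jacobian $\Phi(f_k'(\su_k),\rho)$. Define $\tau$ by the formula above. For $v\in\mathcal H_c$, Gaussian integration by parts gives $\ip{\sg}{\cI v}=\tau\ip{\sw}{v}$. Hence $\cI^*\sg=\tau\sw$, that is, $\sz=\fV+\tau\sw$. Tameness bounds $\tau$ and the covariance of $\fV$. The other side is symmetric. Finally, $\Theta_k$ is obtained by $b$ successive substitutions.
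\end{proof}

\subsection{Delocalization and concentration}
Let $F=\mathrm{diag}(F_k)$ and $H=\mathrm{diag}(H_\ell)$ act row by row through causal matrices. Consider the linear system
\begin{equation}\label{eq:linear}
\dot u=A\dot w+e_1,\qquad\dot g=F\dot u+e_2,\qquad\dot z=A^\top\dot g+e_3,\qquad\dot w=H\dot z+e_4 .
\end{equation}
Since $(HA^\top FA)^b=0$, it has a unique solution $\dot\cZ$, and
\begin{equation}\label{eq:linbound}
|\dot\cZ|\le(2+\|A\|_\op+\|F\|_\op+\|H\|_\op)^c\sum_i|e_i| .
\end{equation}
Let $\cZ'$ solve \eqref{eq:gfom} for another matrix $A'$. Then $\cZ'-\cZ$ solves \eqref{eq:linear} with
\begin{equation}\label{eq:diff}
e_1=(A'-A)w',\qquad e_3=(A'-A)^\top g',\qquad e_2=0,\qquad e_4=0,
\end{equation}
where $F_k,H_\ell$ are the Jacobians averaged along the segments joining the two solutions.

Let $A^{[k]}$ be $A$ with row $k$ set to zero, and let $\cZ^{[k]}$ be the corresponding solution. It is independent of the deleted row $a$. We also regard $a$ as the map $v\mapsto(a_\ell v)_{\ell\in[n]}$ on $\R^d$, so that $u_k=a^\top w$.

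\begin{proof}[Proof of Theorem \ref{thm:gfom}(a)]
This is the leave-one-out argument of \cite{Han25,HI25}. We prove the claim for all $X$ with independent centered entries of $\psi_2$-norm at most $K$. This class is closed under setting rows or columns to zero.

Assume the claim for $b-1$ blocks. By causality, the rows of $g,w,g^{[k]},w^{[k]}$ and the averaged Jacobians are then $O_\prec(1)$. Apply \eqref{eq:diff} with $A'=A^{[k]}$. By (P1), $|e_1|=|a^\top w^{[k]}|\prec1$ and $|e_3|=|a|\,|f_k(0)|\prec1$. Hence
\begin{equation}\label{eq:loo}
|\cZ-\cZ^{[k]}|\prec1 .
\end{equation}
Since $u_k^{[k]}=0$, this gives $|u_k|\prec1$.
\end{proof}

\begin{proposition}\label{prop:conc}
For every $1$-Lipschitz real function $\Psi$, we have $\Psi(\cZ)-\E\Psi(\cZ)\prec1$. Moreover, for tame $\psi_k$,
\begin{equation}\label{eq:avgconc}
\frac1n\sum_k\big(\psi_k(u_k)-\E\psi_k(u_k)\big)\prec n^{-1/2}.
\end{equation}
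\end{proposition}
\begin{proof}
By truncation and (P3), we may assume that $\nabla\Psi$ is $1$-Lipschitz. The derivative $D\cZ[B]$ of $\cZ$ in a matrix direction $B$ solves \eqref{eq:linear}, with the Jacobians at $\cZ$ and forcing $e_1=Bw$, $e_3=B^\top g$. Since $|w|+|g|\prec\sqrt n$, the gradient $G$ of $A\mapsto\Psi(\cZ)$ satisfies $|G|\prec\sqrt n$.

Resample the entry $(k,\ell)$. This gives $A'=A+\delta_{k\ell}E_{k\ell}$, where $E_{k\ell}$ is a matrix unit and $\max_{k,\ell}|\delta_{k\ell}|\prec n^{-1/2}$. By \eqref{eq:diff} and part (a), the difference $\Delta=\cZ'-\cZ$ satisfies $|\Delta|\prec n^{-1/2}$.

The remainder $\Delta-\delta_{k\ell}D\cZ[E_{k\ell}]$ solves \eqref{eq:linear} with the Jacobians at $\cZ$. Its forcing terms satisfy $|e_1|,|e_3|\le|\delta_{k\ell}||\Delta|$. The terms $e_2,e_4$ are Taylor remainders, of norm $O_\prec(1)|\Delta|^2$. So the remainder is $O_\prec(n^{-1})$, and
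\[
\Psi(\cZ')-\Psi(\cZ)=\delta_{k\ell}G_{k\ell}+O_\prec(n^{-1}).
\]
The sum of the squares of these $mn$ differences is at most $2|G|^2\max_{k,\ell}\delta_{k\ell}^2+O_\prec(1)\prec1$. Now (P2) proves the first claim.

For \eqref{eq:avgconc}, fix $p$ and choose $r=(pM)^c$ with $\Prob(\max_k|u_k|>r)\le n^{-2p}$. Projecting each $u_k$ onto the ball of radius $r$ changes the average by at most $(pM)^c/n$ in $L^p$. The projected average is an $(Mr)^cn^{-1/2}$-Lipschitz function of $\cZ$, so the first claim applies.
\end{proof}

\subsection{The cavity expansion}
From now on, $F$ and $H$ are the Jacobians at $\cZ$. Define
\[
R=(I-HA^\top FA)^{-1}H,\qquad\tilde R=(I-FAHA^\top)^{-1}F .
\]
In \eqref{eq:linear}, $R$ maps $e_3$ to $\dot w$, and $\tilde R$ maps $e_1$ to $\dot g$. Their diagonal $d\times d$ blocks are causal. Put
\[
\hat\rho=\frac1n\sum_\ell R_{\ell\ell},\qquad\hat\tau=\frac1n\sum_k\tilde R_{kk}.
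\]

\begin{lemma}\label{lem:cavity}
For each $k$, with $a$ the $k$-th row of $A$,
\[
u_k=a^\top w^{[k]}+\hat\rho g_k+O_\prec(n^{-1/2}),\qquad\tilde R_{kk}=\Phi(F_k,\hat\rho)+O_\prec(n^{-1/2}).
\]
\end{lemma}
\begin{proof}
(\textbf{Step 1}). We linearize around $\cZ^{[k]}$. Let $\cZ^\circ$ be $\cZ$ with $(u_k,g_k)$ replaced by $(0,f_k(0))$. It solves \eqref{eq:gfom} for $A^{[k]}$, with the extra term $ag_k$ added to the equation for $z$. Let $\dot\cZ$ solve \eqref{eq:linear} for $A^{[k]}$ and the Jacobians at $\cZ^{[k]}$, with $e_3=ag_k$ as the only forcing.

Then $\dot\cZ=(\mathcal Ba)g_k$, where $\mathcal B$ is independent of $a$ and $\|\mathcal B\|_\op\prec1$. By (P1), every entry of the matrix $\mathcal Ba$ is $O_\prec(n^{-1/2})$. Hence so is every row of $\dot\cZ$.

It follows that $\cZ^{[k]}+\dot\cZ$ satisfies the two linear equations of $\cZ^\circ$ exactly, and the two nonlinear ones up to $O_\prec(n^{-1})$ in each row. These residuals have total norm $O_\prec(n^{-1/2})$. By \eqref{eq:linbound} with averaged Jacobians,
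\[
|\cZ^\circ-\cZ^{[k]}-\dot\cZ|\prec n^{-1/2}.
\]
Let $R^{[k]}$ be the operator $R$ of the system $A^{[k]}$. We obtain
\begin{gather}
u_k=a^\top w^{[k]}+(a^\top R^{[k]}a)g_k+O_\prec(n^{-1/2}),\label{eq:cav1}\\
\max_{j\ne k}|u_j-u_j^{[k]}|+\max_\ell|z_\ell-z_\ell^{[k]}|\prec n^{-1/2}.\label{eq:cav2}
\end{gather}

(\textbf{Step 2}). Define $R^\circ$ like $R$, with the same $F,H$ but with $A^{[k]}$ in place of $A$. It does not involve $F_k$, so \eqref{eq:cav2} gives $\|R^\circ-R^{[k]}\|_\op\prec n^{-1/2}$. The difference $R-R^\circ=R^\circ aF_ka^\top R$ has rank at most $d$ and norm $O_\prec(1)$. Therefore
\[
\frac1n\sum_\ell R^{[k]}_{\ell\ell}=\hat\rho+O_\prec(n^{-1/2}).
\]
Apply the quadratic bound in (P1) to each entry of $a^\top R^{[k]}a$, conditionally on $A^{[k]}$. It shows that $a^\top R^{[k]}a$, and hence $a^\top R^\circ a$, equals $\hat\rho+O_\prec(n^{-1/2})$. With \eqref{eq:cav1}, this proves the first claim.

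(\textbf{Step 3}). In \eqref{eq:linear}, let $e_1$ equal $v$ in row $k$, with no other forcing. Then $\dot w=R^\circ a\dot g_k$ and $\dot g_k=F_k(v+a^\top\dot w)$. Thus $\tilde R_{kk}=\Phi(F_k,a^\top R^\circ a)$, and Step 2 gives the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gfom}(b)--(d)}
We prove these statements by induction on $b$, together with
\begin{equation}\label{eq:response}
|\hat\rho-\rho|+|\hat\tau-\tau|\prec n^{-1/2}.
\end{equation}
There is nothing to prove for $b=0$. By triangularity, the leading blocks of $\hat\rho,\hat\tau,\rho,\tau$ are the corresponding matrices of the system with $b-1$ blocks.

(\textbf{Step 1}). The column version of Lemma \ref{lem:cavity} gives
\[
\hat\rho=\frac1n\sum_\ell\Phi(h_\ell'(z_\ell),\hat\tau)+O_\prec(n^{-1/2}).
\]
The sum involves only the first $b-1$ blocks of $z_\ell$ and $\hat\tau$. By induction we may replace $\hat\tau$ by $\tau$, and then apply (c) to the tame maps $\Phi(h_\ell'(\cdot),\tau)$. By Lemma \ref{lem:gfom_se} and symmetry, this proves \eqref{eq:response}.

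(\textbf{Step 2}). Let $\hat\Omega=w^\top w/n$, and let $\Omega=n^{-1}\sum_\ell\sE\,\sw_\ell\sw_\ell^\top$ be the covariance of $\fU$. By causality, (b) for $b-1$ blocks and \eqref{eq:push}, we have $\cW_2(w_\ell,\sw_\ell)\le M^cn^{-1/2}$ for all $\ell$. So for a unit vector $v$, the triangle inequality in $L^2$ gives
\[
\big|(\E|wv|^2/n)^{1/2}-|\Omega^{1/2}v|\big|\le M^cn^{-1/2}.
\]
The norm $|wv|$ is a $1$-Lipschitz function of $\cZ$. Proposition \ref{prop:conc} therefore gives $|wv|-(\E|wv|^2)^{1/2}\prec1$. Hence
\[
|\hat\Omega^{1/2}v|-|\Omega^{1/2}v|\prec n^{-1/2}.
\]
A $1/n$-net of the sphere has at most $(3n)^d\le\exp(M^c)$ points, so the same bound holds for the supremum over $v$. By \eqref{eq:loo}, it also holds for $\hat\Omega^{[k]}=w^{[k]\top}w^{[k]}/n$. Lemma \ref{lem:ellipsoid} yields
\begin{equation}\label{eq:gram}
|\hat\Omega^{1/2}-\Omega^{1/2}|+|(\hat\Omega^{[k]})^{1/2}-\Omega^{1/2}|\prec n^{-1/2}.
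\end{equation}

(\textbf{Step 3}). The $\cW_8$ distance between two centered Gaussian laws is at most $C$ times the distance between the square roots of their covariances. Thus Lemma \ref{lem:clt}, part (a) and \eqref{eq:gram} prove (d). Applying them conditionally on $A^{[k]}$, and using the convexity of $\cW_8^8$, also gives
\[
\cW_8(a^\top w^{[k]},\fU)\le M^cn^{-1/2}.
\]
By Lemma \ref{lem:cavity} and \eqref{eq:response}, $u_k-\rho f_k(u_k)=a^\top w^{[k]}+O_\prec(n^{-1/2})$. Now apply $\Theta_k$ and use \eqref{eq:push} to get (b). Finally, (c) follows from (b), \eqref{eq:push} and \eqref{eq:avgconc}. \qed

\subsection{The driven recursion as a GFOM}\label{sec:embed}
Fix a deterministic path with $|\vt_s|\le M^c$. Use the $2t+3$ blocks $*,0,0',1,1',\dots,t,t'$, in this order. Block $*$ of $h_\ell(z)$ is the constant $w_{*,\ell}$. Block $s$ is $w_{0,\ell}$ plus the sum of the blocks $r'$ of $z$ with $r<s$. Block $s'$ of $f_k(u)$ is
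\[
-\phi^{-1}\eta_1^{(s)}\fS\big(u_s,\varphi_*(u_*)+\xi_k,\vt_s\big),
\]
where $u_*,u_s$ are blocks of the argument. All other blocks are zero. These maps are causal, and \eqref{eq:gfom} reproduces \eqref{eq:driven} in both settings. Under (C1), they and their Jacobians are tame, with an exponent that does not depend on $q$ or $q_*$.

\section{Controls for non-smooth activations}\label{sec:rough}

In this section and in Section \ref{sec:pf_rough}, we work under the hypotheses of Theorem \ref{thm:rough}, and $c$ may also depend on $q,q_*$.

Fix a smooth probability density on $\R^{q_*+q}$ supported in the unit ball. For $\eps\in(0,1]$, the \emph{$\eps$-smoothed} recursion is \eqref{eq:driven} with $\fS$ and $\fT$ evaluated at
\[
\big(u_s+\eps v,\ \varphi_*(u_*+\eps v_*)+\xi,\ \vt_s\big)
\]
and averaged over $(v_*,v)$ with this density. Its variables carry a superscript $\eps$. It satisfies \eqref{eq:apriori} uniformly in $\eps$. If $|\vt_s|\le M^c$, then by \eqref{eq:growth} and Section \ref{sec:embed} it is a GFOM to which Section \ref{sec:gfom} applies, with $M/\eps$ in place of $M$.

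For an $\R^q$-valued function $u$ on the row space, let
\[
Q(u,\delta)=\sup_{\nu\in\R^{q+1},\,|\nu|=1}\lambda\big(|\ip\nu{(u,1)}|\le\delta\big).
\]

\subsection{A small-ball estimate for the state evolution}
Consider a Gaussian recursion, smoothed or not. Let $\cE_s$ be the span of the coordinates of $\sw_*,\sw_0,\dots,\sw_s$. Let $\cG_s$ be the span of the coordinates of $\sg_0,\dots,\sg_s$. Put $\cE_{-1}=\{0\}$ and $\cG_{-1}=\{0\}$.

\begin{lemma}\label{lem:triangular}
For $s\ge0$, the elements of $\cG_s$ are functions of $(\pi_m,\cI\cE_s)$. Moreover,
\[
\cJ^*\cE_s\subset\cG_{s-1},\qquad\cI^*\cG_s\subset\cE_s .
\]
\end{lemma}
\begin{proof}
The map $\cJ^*$ annihilates functions of $\pi_n$, so $\cJ^*\cE_0=\{0\}$. Suppose the first inclusion holds at $s$, and the measurability claim holds at $s-1$. Then $\su_s=\cI\sw_s+\cJ^*\sw_s$ is a function of $(\pi_m,\cI\cE_s)$, and hence so is $\sg_s$.

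If $v\perp\cE_s$, then $\cI v$ is centered and independent of $(\pi_m,\cI\cE_s)$. So $\cI v\perp\cG_s$, which is the second inclusion. Finally,
\[
\cJ^*\sw_{s+1}=\cJ^*(\sw_s+\cI^*\sg_s)+\sg_s
\]
has its coordinates in $\cG_s$. This is the first inclusion at $s+1$.
\end{proof}

\begin{proposition}\label{prop:smallball}
The following hold for $s\le t$.
\begin{enumerate}
\item $\|\ip a{\sw_s}\|_2\ge K^{-c}|a|$ for all $a\in\R^q$.
\item $\lambda\big(|\cA v+x|\le\delta\|v\|_2\big)\le6K\delta^{1/(2t+2)}$ for all nonzero $v\in\cE_t$, $x\in\R$ and $\delta>0$.
\item If the driving path is bounded by $M^c$, then $Q(\su_s,\delta)\le M^c\delta^{1/c}$ for all $\delta>0$.
\end{enumerate}
The constants do not depend on the smoothing parameter.
\end{proposition}
\begin{proof}
(1). Write $\ip a{\sw_s}=\ip a{\sw_0}+\cA^*h$, where $h=\sum_{r<s}\ip a{\sg_r}\in\cG_{s-1}$. Applying $\cJ^*$ gives
\[
\cJ^*\ip a{\sw_s}=(I+\cJ^*\cI^*)h .
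\]
By Lemma \ref{lem:triangular}, $\cJ^*\cI^*$ maps $\cG_r$ into $\cG_{r-1}$. So it is nilpotent on $\cG_{s-1}$, and its norm is at most $\sqrt\phi$. Hence $\|h\|_2\le\sum_{j<s}\phi^{j/2}\|\ip a{\sw_s}\|_2$. It follows that
\[
|a|/K\le\|\ip a{\sw_0}\|_2\le\|\ip a{\sw_s}\|_2+\|\cA\|_\op\|h\|_2\le K^c\|\ip a{\sw_s}\|_2 .
\]

(2). Assume $\|v\|_2=1$ and put $\beta=\delta^{1/(2t+2)}$. Since $\lambda$ has mass at most $K$, we may assume $\beta\le1/2$. Decompose $v=\sum_{r=0}^tv_r$ orthogonally, with $v_r\in\cE_r\ominus\cE_{r-1}$. As $\sum_{r\ge0}\beta^{4r+2}<1$, some $r$ satisfies $\|v_r\|_2\ge\beta^{2r+1}$. Take the largest such $r$. Then $v'=\sum_{j>r}v_j$ satisfies $\|v'\|_2^2\le2\beta^{4r+6}$, and Chebyshev's inequality gives
\[
\lambda\big(|\cA v'|>\beta^{2r+2}\big)\le2\|\cA\|_\op^2\beta^2\le4K\beta .
\]
By Lemma \ref{lem:triangular}, $\cA(v-v')-\cI v_r$ is a function of $(\pi_m,\cI\cE_{r-1})$. It is therefore independent of $\cI v_r\sim\mathcal N(0,\|v_r\|_2^2)$. Consequently
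\[
\lambda\big(|\cA(v-v')+x|\le2\beta^{2r+2}\big)\le2K\beta .
\]
Since $\delta\le\beta^{2r+2}$, these two bounds prove (2).

(3). We may assume $\delta\le1/4$. Write $\nu=(a,x)$. If $|a|\ge\sqrt\delta$, apply (1) and (2) with $v=\ip a{\sw_s}$. Otherwise $|x|\ge3/4$, so $|\ip a{\su_s}+x|\le\delta$ forces $|\su_s|\ge1/(2\sqrt\delta)$. This set has measure at most $4\delta\|\su_s\|_2^2\le M^c\delta$, by \eqref{eq:apriori}.
\end{proof}

\subsection{Removing the smoothing}
Let $\nu_i(\vt)=p_i(\vt)/|p_i(\vt)|$, with $\nu_i(\vt)=0$ if $p_i(\vt)=0$. Put
\[
\dist(\vt,\vt')=|\vt-\vt'|+\sum_{i\le N}|\nu_i(\vt)-\nu_i(\vt')| .
\]
For paths we take the maximum over $s\le t$. The next result is deterministic, and it holds in both settings.

\begin{proposition}\label{prop:stab}
Let $c_1\ge1$ and $\eps_0\in(0,1]$. Suppose $\|A\|_\op$, $\|u_*\|_{4r_0}$ and $\max_{s\le t}|\vt_s|$ are at most $M^{c_1}$. Suppose that the smoothed recursions driven by $\vt$ satisfy
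\begin{equation}\label{eq:hyp}
\|u_s^\eps\|_4\le(M/\eps)^{c_1},\qquad Q(u_s^\eps,\delta)\le M^{c_1}\delta^{1/c_1}\quad(\delta\ge\eps),
\end{equation}
for all $s\le t$ and all dyadic $\eps\in[\eps_0,1]$. Let primes denote the unsmoothed recursion driven by a path $\vt'$ with $\dist(\vt,\vt')\le\eps_0$. Then, for the same $s$ and $\eps$,
\begin{equation}\label{eq:stab}
\|w_s'-w_s^\eps\|_2+\|u_s'-u_s^\eps\|_2+\|g_s'-g_s^\eps\|_2+|T_s(\vt')-T_s^\eps(\vt)|\le M^c\eps^{1/c}.
\end{equation}
Here $c$ may depend on $c_1$, but not on $\eps_0$.
\end{proposition}
\begin{proof}
We use induction on $s$, for all $\eps$ at once. By \eqref{eq:apriori} we may assume $\eps\le1/2$. The bound for $w$ is trivial at $s=0$. Suppose it holds at $s$; then so does the bound for $u$.

Fix $(v_*,v)$ in the unit ball. Put $\bar u=u_s^\eps+\eps v$ and $\bar y=\varphi_*(u_*+\eps v_*)+\xi$. For some $c_2\ge1$, with $\delta=\eps^{1/(2c_2)}$, we have
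\[
\|u_s'-\bar u\|_2+\|y-\bar y\|_2+\dist(\vt_s,\vt_s')\le M^c\delta^2,\qquad Q(\bar u,\delta)\le Q(u_s^\eps,2\delta).
\]

(\textbf{Step 1}). Let $\Delta\Gamma=\Gamma(u_s',\vt_s')-\Gamma(\bar u,\vt_s)$. We claim that
\begin{equation}\label{eq:gates}
\|\Delta\Gamma\|_1\le M^c\big(\delta^{2/r_0}+Q(\bar u,\delta)\big).
\end{equation}

Under (C2), the pre-activations $H_\alpha$ differ by at most $M^c\delta^2$ in $L^2$. So the H\"older parts contribute at most $M^c\delta^{2/r_0}$. Let $\omega$ be the variation measure of the remaining part of $\sigma_1'$. Off the set $\{|u_s'-\bar u|>\delta\}$, which has measure at most $M^c\delta^2$, that part changes by at most $\omega([\bar u_j-\delta,\bar u_j+\delta])$ in coordinate $j$. By Fubini's theorem, the integral of this quantity is at most $\Lambda Q(\bar u,\delta)$.

Under (C3), the vectors $\nu_i(\vt_s)$ and $\nu_i(\vt_s')$ are within distance $1/2$. So either both are zero or both are unit vectors. In the first case the $i$-th signs agree. In the second case, the forms $\ip{\nu_i(\vt_s')}{(u_s',1)}$ and $\ip{\nu_i(\vt_s)}{(\bar u,1)}$ differ by at most $M^c\delta^2$ in $L^2$. Their signs then differ on a set of measure at most $Q(\bar u,\delta)+M^c\delta^2$. Since the signs determine the gates, \eqref{eq:gates} follows.

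The gates are bounded, so \eqref{eq:hyp} and \eqref{eq:gates} give $\|\Delta\Gamma\|_4\le M^{c_3}\eps^{1/c_3}$ for some $c_3\ge1$.

(\textbf{Step 2}). To use \eqref{eq:pointwise}, we must bound $|u_s'|\,|\Delta\Gamma|$ in $L^2$. We have no $L^4$ bound that is uniform in $\eps$, so we use a coarser smoothing. Let $\tilde\eps\in[\eps,1]$ be the smallest dyadic number that is at least $\eps^{1/(2c_1c_3)}$. The induction hypothesis at $\tilde\eps$ and \eqref{eq:hyp} give
\begin{align*}
\big\||u_s'|\,|\Delta\Gamma|\big\|_2
&\le M^c\|u_s'-u_s^{\tilde\eps}\|_2+\|u_s^{\tilde\eps}\|_4\|\Delta\Gamma\|_4\\
&\le M^c\big(\tilde\eps^{1/c}+\eps^{1/(2c_3)}\big)\le M^c\eps^{1/c}.
\end{align*}
Also $\|y\|_4\le M^c$. Hence the function $\mathfrak e$ in \eqref{eq:pointwise}, formed from $(u_s',y,\vt_s')$ and $(\bar u,\bar y,\vt_s)$, satisfies $\|\mathfrak e\|_2\le M^c\eps^{1/c}$.

This bounds the difference of $\fS$ in $L^2$. By Cauchy--Schwarz and \eqref{eq:apriori}, it also bounds the difference of $\fT$ in $L^1$. Averaging over $(v_*,v)$ proves \eqref{eq:stab} at $s$. The bound for $w$ at $s+1$ now follows from \eqref{eq:driven}.
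\end{proof}

In the Gaussian setting, \eqref{eq:hyp} holds for every $\eps_0$ and every path bounded by $M^c$. This follows from Lemma \ref{lem:gfom_se} and Proposition \ref{prop:smallball}(3). Take two such paths $\vt,\vt'$, and compare both unsmoothed recursions with the same smoothed one. Using \eqref{eq:apriori} when $\dist(\vt,\vt')>1$, we obtain
\begin{equation}\label{eq:holder}
\|\sw_s'-\sw_s\|_2+\|\su_s'-\su_s\|_2+\|\sg_s'-\sg_s\|_2+|\sT_s(\vt')-\sT_s(\vt)|\le M^c\max_{r\le s}\dist(\vt_r,\vt_r')^{1/c}.
\end{equation}
In particular, $\Err_t(\theta)$ and $\sT_s(\theta)$ are measurable.

\section{Proofs for Section \ref{sec:main}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:pf_sharp}
Let $\bar u,\bar g,\bar w$ be the empirical recursion driven by $V$. By Section \ref{sec:embed}, Theorem \ref{thm:gfom} applies to it, and its Gaussian counterpart is the state evolution. We claim that for $s\le t$,
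\begin{equation}\label{eq:frozen}
|w_s-\bar w_s|+\sqrt n\,|\theta_s-V_s|+|u_s-\bar u_s|+|g_s-\bar g_s|\prec1 .
\end{equation}
The first two terms vanish at $s=0$. Suppose they are $O_\prec(1)$ at $s$. Then $|u_s-\bar u_s|\prec1$, so Theorem \ref{thm:gfom}(a) gives
\[
\max_k\big(|u_{s,k}|+|\bar u_{s,k}|+|Y_k|\big)\prec1 .
\]
Under (C1), $\fS$ and $\fT$ are tame in $(u,y,\vt)$. Therefore $|g_s-\bar g_s|\prec1$ and $|T_s(\theta)-T_s(V)|\prec n^{-1/2}$. Theorem \ref{thm:gfom}(c) gives $|T_s(V)-\sT_s(V)|\prec n^{-1/2}$. Hence the first two terms of \eqref{eq:frozen} are $O_\prec(1)$ at $s+1$, and the claim follows.

By \eqref{eq:frozen} and Cauchy--Schwarz, the two empirical averages in $\Err_t(V)$ change by $O_\prec(n^{-1/2})$ when we pass to the barred variables. Theorem \ref{thm:gfom}(c) then bounds the first two terms of $\Err_t(V)$. The third is bounded by \eqref{eq:test}, \eqref{eq:frozen} and Theorem \ref{thm:gfom}(d). \qed

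\subsection{Proof of Theorem \ref{thm:rough}}\label{sec:pf_rough}
All the errors are $O_\prec(1)$. By Cauchy--Schwarz, it therefore suffices to prove the bounds on an event of probability at least $1-2/n$. We may also assume that $M$ is at most any fixed small power of $n$, since otherwise the a priori bound suffices.

(\textbf{Step 1}). We define the event. Choose $c_0$ so that $|V_s|\le M^{c_0}$ for $s\le t$ and, with probability at least $1-1/n$,
\[
\|A\|_\op+\|u_*\|_{4r_0}+\max_{s\le t}|\theta_s|\le M^{c_0}.
\]
The map $\vt\mapsto(\vt,\nu_1(\vt),\dots,\nu_N(\vt))$ takes values in a space of bounded dimension. So the paths bounded by $M^{c_0}$ have a deterministic $1/n$-net $\mathscr N$ for $\dist$, with at most $(Mn)^c$ elements.

For $\nu$ in a $1/n$-net of the unit sphere of $\R^{q+1}$ and dyadic $\delta\le1$, let
\[
\zeta_{\nu,\delta}(u)=1\wedge\big(3-|\ip\nu{(u,1)}|/\delta\big)_+ .
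\]
Apply Theorem \ref{thm:gfom} to the $\eps$-smoothed recursion driven by $\vt$, for every $\vt\in\mathscr N$ and every dyadic $\eps\in[1/n,1]$. A union bound gives $c_4\ge1$ such that, with probability at least $1-1/n$, the following hold for all these $\vt,\eps$ and all $s\le t$.
\begin{enumerate}
\item[(i)] $\max_k|u^\eps_{s,k}|\le(M/\eps)^{c_4}$.
\item[(ii)] The averages of $\psi_k$, of $\chi_\ell$ and of $\zeta_{\nu,\delta}(u^\eps_{s,k})$ with $\delta\ge\eps$, as well as $T_s^\eps(\vt)$, are within $(M/\eps)^{c_4}n^{-1/2}$ of their Gaussian counterparts.
\item[(iii)] $\cW_2(Z(w_t^\eps),\mathsf Z(\sw_t^\eps))\le(M/\eps)^{c_4}n^{-1/2}$.
\end{enumerate}
We work on the intersection of the two events. Assume $M\le n^{1/(8c_4)}$, and let $\eps_0$ be the smallest dyadic number that is at least $n^{-1/(8c_4)}$. Then $(M/\eps)^{c_4}\le n^{1/4}$ for $\eps\ge\eps_0$.

(\textbf{Step 2}). We verify \eqref{eq:hyp} in the empirical setting, for $\vt\in\mathscr N$. The first bound follows from (i). Let $\eps_0\le\eps\le\delta\le1$ be dyadic. By (i), moving $\nu$ to the nearest net point changes $\ip\nu{(u^\eps_{s,k},1)}$ by at most $2n^{-3/4}\le\delta$. Hence (ii) and Proposition \ref{prop:smallball}(3) give
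\[
Q(u_s^\eps,\delta)\le Q(\su_s^\eps,3\delta)+Kn^{-1/4}\le M^c\delta^{1/c}.
\]
Other values of $\delta\ge\eps$ follow by monotonicity and the bound $Q\le K$.

(\textbf{Step 3}). Choose $\vt\in\mathscr N$ with $\dist(\vt,\theta)\le1/n\le\eps_0$. We pass through four recursions, in this order:
\begin{itemize}
\item gradient descent;
\item the empirical $\eps_0$-smoothed recursion driven by $\vt$;
\item the Gaussian $\eps_0$-smoothed recursion driven by $\vt$;
\item the Gaussian recursion driven by $\theta$.
\end{itemize}
Proposition \ref{prop:stab}, with $\vt'=\theta$, bounds the first and last changes by $M^c\eps_0^{1/c}$ in the sense of \eqref{eq:stab}. By Cauchy--Schwarz and \eqref{eq:apriori}, a bound of the same form holds for averages of pseudo-Lipschitz functions of order $2$. By (ii) and (iii), the middle change costs at most $n^{-1/4}$. Together with \eqref{eq:test}, this gives
\begin{equation}\label{eq:quenched}
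\Err_t(\theta)+\max_{s\le t}|T_s(\theta)-\sT_s(\theta)|\le M^cn^{-1/c},
\end{equation}
which proves (1).

(\textbf{Step 4}). Let $\Delta_s=\max_{r\le s}|\theta_r-V_r|$, so that $\Delta_0=0$. The $p_i$ are $M^c$-Lipschitz on the ball of radius $M^{c_0}$, and
\[
|\nu_i(\theta_r)-\nu_i(V_r)|\le2\,|p_i(\theta_r)-p_i(V_r)|\big/|p_i(V_r)| .
\]
Hence $\dist(\theta_r,V_r)\le M^c\Delta_s/\gamma_t$ for $r\le s\le t$. By \eqref{eq:holder} and \eqref{eq:quenched},
\[
\Delta_{s+1}\le\Delta_s+M^c\big(n^{-1/c}+(\Delta_s/\gamma_t)^{1/c}\big).
\]
Iterating gives $\Delta_t\le(M/\gamma_t)^cn^{-1/c}$. One more use of \eqref{eq:holder} replaces $\theta$ by $V$ in the last recursion of Step 3. With \eqref{eq:test}, this proves (2). \qed

\subsection{Remaining proofs}\label{sec:pf_rest}

\begin{proof}[Proof of Proposition \ref{prop:margin}]
We use the following form of the Remez inequality \cite[Theorem 5.1.1]{BE95}. If $P$ is a polynomial of degree at most $L$, and $E\subset[0,1]$ has Lebesgue measure $|E|>0$, then $\sup_{[0,1]}|P|\le(4/|E|)^L\sup_E|P|$.

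Condition on $\upsilon_0,\dots,\upsilon_{s-1}$, which determine $V_s$ and $\sT_s(V)$. Suppose $p_i(V_s)\ne0$, and put
\[
P(x)=\big\langle p_i\big(V_s-x\bar\eta^{(s)}\sT_s(V)\big),\nu_i(V_s)\big\rangle .
\]
Then $P(0)=|p_i(V_s)|$ and $|P(\upsilon_s)|\le|p_i(V_{s+1})|$. By the Remez inequality, the set of $x\in[0,1]$ with $|P(x)|\le(\iota\delta/4)^LP(0)$ has measure at most $\iota\delta$. It therefore contains $\upsilon_s$ with probability at most $\delta$. A union bound over $i\le N$ and $s<t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
In both parts take $\mu_*=0$ and $\varphi_*=0$, and let the initial deeper weights equal $1$. Then $\su_0\sim\mathcal N(0,1)$.

(1). Take $\xi=0$ and all learning rates equal to $1$. Let $O$ be an open set of finite Lebesgue measure that contains $j/\sqrt n$ for all $j\in\mathbb Z$ and $n\in\N$. Put $\sigma'=\bm 1_{O^c}$ and $\sigma(x)=\int_0^x\sigma'$. For Rademacher features, every $u_{0,k}$ lies in $O$, where $\sigma$ is locally constant. So the first-layer gradient exists in the classical sense and vanishes, and $w_1=w_0$.

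On the other hand, $\sw_1-\sw_0=\cI^*\sg_0+\cJ\sg_0$, and the two terms are orthogonal by Lemma \ref{lem:triangular}. Hence
\[
\|\sw_1-\sw_0\|_2^2\ge\|\sg_0\|_2^2=\sE\big[\sigma(\su_0)^2\bm 1_{O^c}(\su_0)\big].
\]
The right side does not depend on $n$. It is positive, because $|\sigma(x)|\to\infty$ as $|x|\to\infty$ and $O$ has finite measure.

(2). Take $\xi=\bm 1$, and put
\[
\kappa=\sE\big[((\su_0)_+-1)(\su_0)_+\big]=\tfrac12-(2\pi)^{-1/2}\in(0,1).
\]
Use the constant learning rates $\eta_1=\eta_3=1$ and $\eta_2=1/\kappa$. Let $\hat\kappa$ be the average of $((u_{0,k})_+-1)(u_{0,k})_+$, where the $u_{0,k}$ are independent standard Gaussians. Then
\[
W_2^{(1)}=1-\hat\kappa/\kappa,\qquad W_3^{(1)}=1-\hat\kappa .
\]
So $W_2^{(1)}\to0$ in probability. By the central limit theorem, each of its two signs has limiting probability $1/2$.

If $W_2^{(1)}<0$, the next gradient in $W_2$ vanishes, and $W_2^{(2)}=W_2^{(1)}$. If $W_2^{(1)}>0$, then \eqref{eq:ST} gives
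\[
W_2^{(2)}=W_2^{(1)}+\frac{W_3^{(1)}}{\kappa m}\sum_k\Big((u_{1,k})_+-W_2^{(1)}W_3^{(1)}(u_{1,k})_+^2\Big).
\]
The variable $\su_1$ depends on the driving path only through $\theta_0$. By Theorem \ref{thm:rough}(1), the right side therefore converges in probability to $\kappa^{-1}(1-\kappa)\,\sE(\su_1)_+$. By Remark \ref{rmk:se}, $\su_1$ is a function of $\su_0$ plus an independent centered Gaussian of variance $\|\sg_0\|_2^2>0$, and its law does not depend on $n$. The limit is thus a positive constant.
\end{proof}

\appendix
\section{Notation}\label{sec:notation}
We write $[n]=\{1,\dots,n\}$, and $\odot$ for the entrywise product. The symbol $|\cdot|$ is the unnormalized Euclidean norm of a vector, matrix or tuple. The symbols $\|\cdot\|_\op$ and $\|\cdot\|_\infty$ denote the operator norm and the largest absolute entry.

The norm $\|\cdot\|_{L^p}$ refers to the randomness of the data. For finite $p$, the norm $\|\cdot\|_p$ is that of $L^p$ on the row or column space. Thus $\|w\|_2=n^{-1/2}|w|$ in the empirical setting. The $p$-Wasserstein distance between the laws of $Z$ and $Z'$ is $\cW_p(Z,Z')$.

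A function $\psi$ is $\Lambda$-pseudo-Lipschitz of order $2$ if $|\psi(x)-\psi(x')|\le\Lambda(1+|x|+|x'|)|x-x'|$ for all $x,x'$. A dyadic number is an integer power of $2$.

\end{document}
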